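# A Note on Neighbor Joining and the Differential Approximability of the Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

*Neighbor Joining* (NJ) is a greedy algorithm for the *Balanced Minimum Evolution Problem* (BMEP). It starts from the star tree, whose length equals the average length of a binary tree. We ask what share of the possible decrease in length NJ is certain to obtain. For every dissimilarity matrix on $n$ taxa the share is at least $(n-1)/(4n)$, and the constant $1/4$ is best possible. When the decrease is measured from the assignment upper bound instead, the share is at least $1/3$, which is again best possible. It follows that the worst-case differential approximation ratio of NJ, on a scale where 0 is an optimal tree and 1 is a worst tree, lies asymptotically between $2/3$ and $8/11$. For $n\ge5$, choosing the first cherries by a weighted matching raises the first share to $1/2-1/n$ and gives differential ratio at most $1/2+1/n$ in polynomial time.

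## 1 Introduction

Let $\Gamma$ be a set of $n\ge 3$ taxa, and let $\mathbf D=\{d_{ij}\}$ be a *dissimilarity matrix* on $\Gamma$, that is, a nonnegative symmetric matrix with zero diagonal. An *Unrooted Binary Tree* (UBT) on $\Gamma$ has the taxa as its leaves and degree 3 at every other vertex. Write $\tau_{ij}$ for the number of edges between the leaves $i$ and $j$. The *Balanced Minimum Evolution Problem* (BMEP) asks for a UBT $T$ that minimizes Pauplin's length [14],

$$L_{\mathbf D}(T)=\sum_{\{i,j\}\subseteq\Gamma} d_{ij}\,2^{1-\tau_{ij}}. \tag{1}$$

We denote the minimum, mean and maximum of (1) over all UBTs on $\Gamma$ by $\mathrm{OPT}$, $\mathrm{AVG}$ and $\mathrm{MAX}$.

The best-known heuristic for this problem is *Neighbor Joining* (NJ) [15, 18]. It starts from the star tree, whose generalized Pauplin length is $\mathrm{AVG}$, and repeatedly creates the cherry that shortens the current tree the most [8]. NJ recovers the underlying tree when $\mathbf D$ is close to a tree metric [1, 13]. For arbitrary matrices, Eickmeyer et al. [5] estimated how often it is optimal when $n\le 8$. Recent work on the BMEP has concerned exact formulations and relaxations [4, 17].

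Fiorini and Joret [7] showed that, for some $c>1$, the BMEP has no polynomial-time $c^n$-approximation unless $\mathcal P=\mathcal{NP}$. They also gave a 2-approximation for metric instances. Catanzaro, Pesenti and Pisanu [3] obtained ratios for positive matrices that depend on the spread of the entries. They use the fact that adding a constant to all dissimilarities does not affect the ranking of the trees, and they propose to judge a tree $T$ by its *differential approximation ratio*

$$\frac{L_{\mathbf D}(T)-\mathrm{OPT}}{\mathrm{MAX}-\mathrm{OPT}},$$

which we set to 0 if $\mathrm{MAX}=\mathrm{OPT}$. They prove that general and metric instances are equivalent for this measure, but give no worst-case bound on it.

NJ is also unaffected by adding a constant. This suggests a question: *on a scale that ignores such shifts, how close to the optimum must NJ get on an arbitrary input?* To our knowledge, the only available guarantee of this kind is $L_{\mathbf D}(T)\le\mathrm{AVG}$, which follows from the greedy interpretation [8] (see also [7, Lemma 4.1]). We prove that every NJ tree $T$ satisfies

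$$\mathrm{AVG}-L_{\mathbf D}(T)\ \ge\ \frac{n-1}{4n}\,(\mathrm{AVG}-\mathrm{OPT})
\qquad\text{and}\qquad
\mathrm{UB}-L_{\mathbf D}(T)\ \ge\ \frac13\,(\mathrm{UB}-\mathrm{OPT}),$$

where $\mathrm{UB}$ is the upper bound given by the assignment relaxation (Section 3). Neither $1/4$ nor $1/3$ can be increased, even on metric instances (Section 4). Together, the two inequalities bound the differential ratio of NJ by $8n/(11n-3)$. Our examples show that this ratio can approach $2/3$, and we do not determine its exact worst-case value. Finally, for $n\ge 5$, we give a polynomial-time algorithm with differential ratio at most $1/2+1/n$ (Section 5). Thus the BMEP admits a constant differential approximation on all instances.

Some of the ideas have precedents in other problems. The first inequality bounds an *advantage over a random solution* in the sense of Håstad and Venkatesh [11]. Gutin and Yeo [9] used greedy conditional expectations to find travelling salesman tours no longer than the average. Constant differential ratios for tours, based on matchings, are due to Hassin and Khuller [10] and to Escoffier and Monnot [6]. Our analysis of NJ uses the standard method of dual fitting. Its main difficulty is that every contraction changes the selection criterion of all the remaining pairs.

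## 2 Notation, Definitions, and Prior Work

From now on, a *matrix* $\mathbf W=\{w_{kl}\}$ is a symmetric real matrix with zero diagonal on a set of $m\ge3$ items. Negative entries are allowed. We define $L_{\mathbf W}$ by (1), and write $r_k=\sum_l w_{kl}$ for the row sums. We need two known facts about the coefficients in (1).

**Proposition 2.1** (Kraft equality; see [2]). *In every UBT, $\sum_{l\ne k}2^{1-\tau_{kl}}=1$ for each leaf $k$.*

**Proposition 2.2** (Semple and Steel [16]). *For every UBT $T$, there is a probability distribution on the Hamiltonian cycles through its leaves under which each pair $\{k,l\}$ is an edge with probability $2^{2-\tau_{kl}}$.*

By symmetry and Proposition 2.1, the mean of $2^{1-\tau_{kl}}$ over all UBTs is $1/(m-1)$. Hence

$$\mathrm{AVG}(\mathbf W)=\frac{1}{2(m-1)}\sum_k r_k .$$

**Shifts.** *Shifting* $\mathbf W$ by a vector $a$ means adding $a_k+a_l$ to every off-diagonal entry $w_{kl}$. This adds $\sum_l a_l$ to the length of every UBT, by Proposition 2.1, and it adds $(m-2)a_k+\sum_l a_l$ to $r_k$.

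A matrix is *centered* if all its row sums vanish. The numbers $c_k=(r_k-\mathrm{AVG}(\mathbf W))/(m-2)$ sum to $\mathrm{AVG}(\mathbf W)$. Shifting by $-c$ therefore gives a centered matrix $\mathbf W^\circ$, and

$$L_{\mathbf W^\circ}(T)=L_{\mathbf W}(T)-\mathrm{AVG}(\mathbf W). \tag{2}$$

**Contractions.** *Contracting* a pair $\{i,j\}$ replaces it by one item $u$. The resulting matrix $\mathbf W'$ has $w'_{uk}=(w_{ik}+w_{jk})/2$, and its other entries are unchanged. If $T$ arises from a UBT $T'$ by expanding the leaf $u$ into the cherry $\{i,j\}$, then

$$L_{\mathbf W}(T)=\frac{w_{ij}}2+L_{\mathbf W'}(T'). \tag{3}$$

**Neighbor Joining.** It is convenient to describe NJ as a maximization procedure. On three items, the unique UBT is *greedy for* $\mathbf W$. On $m\ge4$ items, $T$ is *greedy for* $\mathbf W$ if it has a cherry $\{i,j\}$ that maximizes

$$q_{kl}=w_{kl}-\frac{r_k+r_l}{m-2}$$

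over all pairs, and the contracted tree $T'$ is greedy for $\mathbf W'$.

A shift changes all the $q_{kl}$ by the same amount, and it remains a shift after a contraction. So shifts do not change the set of greedy trees (see [5]). The usual NJ update differs from our contraction only by a shift at $u$. Hence the *NJ trees* for $\mathbf D$, under arbitrary tie-breaking, are exactly the greedy trees for $-\mathbf D$, or for any shift of $-\mathbf D$.

**Covers.** A *cover* of $\mathbf W$ is a real vector $z$ with $z_k+z_l\ge w_{kl}$ for all $k\neq l$. Its *weight* is $\sum_k z_k$. Let $\mathrm{UB}(\mathbf W)$ be the least weight of a cover, and put $\mathrm{LB}(\mathbf W)=-\mathrm{UB}(-\mathbf W)$. Proposition 2.1 gives

$$\mathrm{LB}\le \mathrm{OPT}\le\mathrm{AVG}\le\mathrm{MAX}\le\mathrm{UB}.$$

A shift by $a$ adds $\sum_l a_l$ to all five quantities. When no matrix is indicated, they refer to $\mathbf D$. By linear programming duality, $2\,\mathrm{LB}$ and $2\,\mathrm{UB}$ are the minimum and the maximum of $\sum_k d_{k\pi(k)}$ over the permutations $\pi$ without fixed points. Both can thus be computed by solving an assignment problem.

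## 3 Upper bounds on the length of a neighbor-joining tree

We build covers by undoing the contractions of NJ one at a time. In the first construction, the value of the contracted item is spread evenly over the other items. This keeps all values nonnegative when the row sums change.

**Proposition 3.1.** *Let $\mathbf W$ be a centered matrix on $m\ge3$ items, and let $T$ be greedy for $\mathbf W$. Then $\mathbf W$ has a nonnegative cover of weight at most $\frac{4m}{m-1}L_{\mathbf W}(T)$.*

*Proof.* We use induction on $m$. A centered matrix on three items is zero, so the zero cover suffices.

Let $m\ge4$, and put $\ell=L_{\mathbf W}(T)$. Let $\{i,j\}$ be the first contracted pair, and let $K$ be the set of the other $m-2$ items. Since $\mathbf W$ is centered, $\gamma=w_{ij}$ is its largest off-diagonal entry, and $\gamma\ge0$. Define

$$s_k=\frac{w_{ik}+w_{jk}}2\quad(k\in K),\qquad s_u=\gamma .$$

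Rows $i$ and $j$ sum to zero, so $\sum_{k\in K}s_k=-\gamma$. For every $v\in K\cup\{u\}$, row $v$ of $\mathbf W'$ sums to $-s_v$, and these numbers add up to zero. Shifting $\mathbf W'$ by $s/(m-3)$ therefore gives a centered matrix $\mathbf W''$ without changing the length of any tree.

The tree $T'$ is greedy for $\mathbf W''$, and its length is $\ell-\gamma/2$ by (3). By induction, $\mathbf W''$ has a cover $y'\ge0$ with

$$\sum_v y'_v\le\frac{4(m-1)}{m-2}\Big(\ell-\frac\gamma2\Big). \tag{4}$$

In particular, $\ell\ge\gamma/2$.

If $\ell\ge(m-1)\gamma/8$, the constant vector $\gamma/2$ is a cover of $\mathbf W$ of weight $m\gamma/2\le 4m\ell/(m-1)$, and we are done. Assume therefore that $\ell<(m-1)\gamma/8$. Together with $\ell\ge\gamma/2$, this forces $m\ge6$. Set

$$y_i=y_j=\gamma,\qquad y_k=y'_k-\frac{s_k}{m-3}+\frac{y'_u}{m-2}\quad(k\in K).$$

For $k\in K$, the cover $y'$ satisfies

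$$y'_u+y'_k\ \ge\ w''_{uk}=s_k+\frac{s_k+\gamma}{m-3}\ \ge\ \frac{m-2}{m-3}\,s_k .$$

Dividing by $m-2$ and substituting gives $y_k\ge y'_k-y'_k/(m-2)\ge0$. Thus $y$ is nonnegative, and so it covers every pair that contains $i$ or $j$. For distinct $k,l\in K$,

$$y_k+y_l\ \ge\ w''_{kl}-\frac{s_k+s_l}{m-3}=w_{kl}.$$

Hence $y$ is a cover of $\mathbf W$. Its weight is $\sum_v y'_v+2\gamma+\gamma/(m-3)$. By (4), this is at most

$$\frac{4m}{m-1}\,\ell+\frac{4\ell}{(m-1)(m-2)}-\frac{2\gamma}{m-2}+\frac{\gamma}{m-3}.$$

Since $\ell<(m-1)\gamma/8$, the last three terms sum to at most $\gamma\big(\frac1{m-3}-\frac{3}{2(m-2)}\big)$. This is nonpositive for $m\ge5$. $\square$

In particular, the length of a greedy tree for a centered matrix is nonnegative. By (2), a greedy tree $T$ for an arbitrary matrix $\mathbf W$ then satisfies

$$L_{\mathbf W}(T)\ge\mathrm{AVG}(\mathbf W). \tag{5}$$

**Corollary 3.2.** *For every dissimilarity matrix $\mathbf D$ on $n\ge3$ taxa and every NJ tree $T$,*

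$$\mathrm{AVG}-L_{\mathbf D}(T)\ \ge\ \frac{n-1}{4n}(\mathrm{AVG}-\mathrm{LB})\ \ge\ \frac{n-1}{4n}(\mathrm{AVG}-\mathrm{OPT}). \tag{6}$$

*Moreover,*

$$\mathrm{UB}-\mathrm{AVG}\ \le\ \frac{4n}{n-1}(\mathrm{MAX}-\mathrm{AVG}). \tag{7}$$

*Proof.* The tree $T$ is greedy for $-\mathbf D^\circ$. For this matrix, $T$ has length $\mathrm{AVG}-L_{\mathbf D}(T)$, and the least weight of a cover is $\mathrm{AVG}-\mathrm{LB}$. So Proposition 3.1 gives (6).

For (7), apply Proposition 3.1 to $\mathbf D^\circ$. Here every tree has length at most $\mathrm{MAX}-\mathrm{AVG}$, and the least weight of a cover is $\mathrm{UB}-\mathrm{AVG}$. $\square$

**Remark 3.3.** It follows that $\mathrm{UB}-\mathrm{LB}\le\frac{4n}{n-1}(\mathrm{MAX}-\mathrm{OPT})$. Two assignment problems thus determine the range of the BMEP objective up to a constant factor. The row-by-row bounds of [3] do not have this property. If $d_{kl}=a_k+a_l$ with distinct $a_k>0$ and $n\ge4$, then all trees have the same length, but those upper and lower bounds differ.

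We now turn to nonnegative matrices. Here a large entry in row $i$ leaves at least half of its value in row $u$. The value of $u$ can therefore pay for part of rows $i$ and $j$, which leads to a better constant.

**Proposition 3.4.** *Let $\mathbf W$ be a nonnegative matrix on $m\ge3$ items, and let $T$ be greedy for $\mathbf W$. Then $\mathbf W$ has a cover $z$ of weight at most $3L_{\mathbf W}(T)$ such that, for every item $k$,*

$$z_k\ \ge\ f_k:=\frac{3r_k}{2(m-1)} .$$

*Proof.* The vector $f$ has weight $3\,\mathrm{AVG}(\mathbf W)$, which is at most $3L_{\mathbf W}(T)$ by (5). So we are done whenever $f$ is a cover. This is the case for $m=3$, because then $f_k+f_l=\frac34(r_k+r_l)\ge w_{kl}$.

Let $m\ge4$, and argue by induction. Put $a_k=r_k/(m-2)$, so that $a_k\le f_k\le\frac32a_k$. Let $\{i,j\}$ be the first contracted pair, let $K$ be the set of the other items, and put $\kappa=w_{ij}-a_i-a_j$. The selection rule says that

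$$w_{kl}\le\kappa+a_k+a_l\qquad\text{for all }k\ne l. \tag{8}$$

If $\kappa\le0$, then $f$ is a cover by (8). So assume $\kappa>0$.

The matrix $\mathbf W'$ is nonnegative. Its row sums are $r'_k=r_k-w'_{uk}$ for $k\in K$, and $r'_u=(r_i+r_j)/2-w_{ij}$. Let $z'$ be the cover of $\mathbf W'$ given by the induction hypothesis, and define

$$z_k=z'_k+\frac{3w'_{uk}}{2(m-2)}\qquad(k\in K).$$

Since $z'_k\ge 3r'_k/(2(m-2))$, we have

$$z_k\ge z'_k\qquad\text{and}\qquad z_k\ge\tfrac32a_k\ge f_k\qquad(k\in K). \tag{9}$$

In particular, all pairs inside $K$ are covered. The total increase on $K$ is $\delta=3r'_u/(2(m-2))$. We have $\delta\le z'_u$ by the induction hypothesis, and $\delta\le\frac34(a_i+a_j)$ by the formula for $r'_u$.

We will choose $z_i$ and $z_j$ with sum

$$\beta=z'_u+\tfrac32w_{ij}-\delta .$$

The weight of $z$ is then $\sum_v z'_v+\frac32w_{ij}$, which is at most $3L_{\mathbf W}(T)$ by (3). The pair $\{i,j\}$ will be covered, because

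$$\beta\ \ge\ \tfrac32w_{ij}=\tfrac32(\kappa+a_i+a_j)\ \ge\ \kappa+f_i+f_j. \tag{10}$$

It remains to cover the pairs $\{v,k\}$ with $v\in\{i,j\}$ and $k\in K$, and to ensure that $z_v\ge f_v$. Put

$$p_v=\tfrac34(\kappa+a_v)+\tfrac12z'_u .$$

Either of the following two conditions covers all such pairs for a given $v$.

- **The condition $z_v\ge\kappa+f_v$.** By (8) and (9), $w_{vk}\le\kappa+a_v+a_k\le z_v+z_k$.
- **The condition $z_v\ge p_v$.** Nonnegativity gives $w_{vk}\le2w'_{uk}\le2(z'_u+z'_k)$. Combine this with (8), using weights $\frac14$ and $\frac34$, and then apply (9):
$$w_{vk}\ \le\ p_v+\tfrac34a_k+\tfrac12z'_k\ \le\ z_v+z_k .$$

Observe that $p_i+p_j=z'_u+\frac32w_{ij}-\frac34(a_i+a_j)\le\beta$. If $p_i\ge f_i$ and $p_j\ge f_j$, take $z_i=p_i$ and $z_j=\beta-p_i\ge p_j$. Otherwise, we may assume by symmetry that $p_i<f_i$. Take $z_i=f_i>p_i$ and $z_j=\beta-f_i$, which is at least $\kappa+f_j$ by (10).

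In both cases, each of $z_i$ and $z_j$ satisfies one of the two conditions, and $z_i\ge f_i$, $z_j\ge f_j$. $\square$

**Corollary 3.5.** *For every dissimilarity matrix $\mathbf D$ on $n\ge3$ taxa and every NJ tree $T$,*

$$L_{\mathbf D}(T)\ \le\ \tfrac13\,\mathrm{LB}+\tfrac23\,\mathrm{UB}\ \le\ \tfrac13\,\mathrm{OPT}+\tfrac23\,\mathrm{UB}. \tag{11}$$

*Proof.* Let $z$ be a cover of $\mathbf D$ of weight $\mathrm{UB}$, and put $w_{kl}=z_k+z_l-d_{kl}$ for $k\ne l$. Then $\mathbf W$ is a nonnegative shift of $-\mathbf D$, so $T$ is greedy for it. We have $L_{\mathbf W}(T)=\mathrm{UB}-L_{\mathbf D}(T)$, and the least weight of a cover of $\mathbf W$ is $\mathrm{UB}-\mathrm{LB}$. Proposition 3.4 gives $\mathrm{UB}-\mathrm{LB}\le3(\mathrm{UB}-L_{\mathbf D}(T))$. $\square$

## 4 Worst-case instances for neighbor joining

We show that the constants in (6) and (11) are optimal, already for the comparison with $\mathrm{OPT}$. In each case we specify a matrix $\mathbf W$ and take $d_{kl}=C-w_{kl}$ for $k\ne l$, with $C$ large. Then $\mathbf D$ is positive and metric, its NJ trees are the greedy trees for $\mathbf W$, and $L_{\mathbf D}=nC/2-L_{\mathbf W}$. Neither construction depends on tie-breaking.

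**Proposition 4.1.** *There are metric instances on $n=2p+2$ taxa, $p\ge2$, on which every NJ tree $T$ satisfies*

$$\frac{\mathrm{AVG}-L_{\mathbf D}(T)}{\mathrm{AVG}-\mathrm{OPT}}\ \le\ \frac14-\frac1{8n}+O(n^{-2}).$$

*Proof.* Take two items $i,j$ and two sets $P,Q$ of $p$ items each. Put $w_{ij}=t=(n-3)/(n-4)$, and

$$w_{ik}=1,\ \ w_{jk}=-1\quad(k\in P),\qquad\qquad w_{ik}=-1,\ \ w_{jk}=1\quad(k\in Q).$$

All other entries are zero. Then $r_i=r_j=t$, the other row sums vanish, and $\mathrm{AVG}(\mathbf W)=t/(n-1)$.

We have $q_{ij}=t-2t/(n-2)>0$. Every other pair has $q_{kl}\le\max\{0,\,1-t/(n-2)\}$. Since $t>(n-2)/(n-3)$, the pair $\{i,j\}$ is the unique maximizer. Its contraction gives the zero matrix, so $L_{\mathbf W}(T)=t/2$ and

$$\mathrm{AVG}-L_{\mathbf D}(T)=\frac t2-\frac t{n-1}=\frac12-\frac1{2n}+O(n^{-2}).$$

Now consider a caterpillar whose leaves appear in the order $i,P,Q,j$. The coefficients $2^{1-\tau_{ik}}$ sum to $1-2^{-p}$ over $k\in P$, and to less than $2^{-p}$ over $k\in Q$. The symmetric statement holds for $j$. So this tree has $L_{\mathbf W}\ge2-2^{2-p}$, and

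$$\mathrm{AVG}-\mathrm{OPT}\ \ge\ 2-2^{2-p}-\frac t{n-1}=2-\frac1n+O(n^{-2}).$$

Dividing the two estimates gives the claim. $\square$

Together with (6), this shows that the worst-case share obtained by NJ is $\frac14-\Theta(1/n)$ for large even $n$. In particular, the factor $(n-1)/n$ in (6) cannot be omitted.

**Proposition 4.2.** *For every $\eta>0$ and every sufficiently large $n$, there is a metric instance on $n$ taxa on which every NJ tree $T$ satisfies*

$$\frac{L_{\mathbf D}(T)-\mathrm{OPT}}{\mathrm{MAX}-\mathrm{OPT}}\ \ge\ \frac{L_{\mathbf D}(T)-\mathrm{OPT}}{\mathrm{UB}-\mathrm{OPT}}\ \ge\ \frac23-\eta .$$

*Proof.* Fix integers $h,p\ge1$ and a real $0<\varepsilon<1$. The items are of three kinds.

- There are $2^h$ *centers*, which we identify with the leaves of a complete rooted binary tree $B$ of height $h$. Two centers whose lowest common ancestor has height $b$ have entry $(1+\varepsilon)2^{1-b}$.
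- Each center has $p$ *satellites* of its own. The entry between a center and one of its satellites is 1.
- There are $N$ further items.

All remaining entries are zero. Choose any $N$ with $2^{h+2}(p+1)/N<\varepsilon2^{1-h}$.

We claim that the first $2^h-1$ contractions build $B$ level by level. Suppose this has happened so far, and that the items formed from centers are nodes of $B$ of heights $b-1$ and $b$, where $1\le b\le h$ and some node has height $b-1$. The nodes of height $b-1$ come in sibling pairs, and each such pair has entry $(1+\varepsilon)2^{1-b}$. Any other pair of nodes has entry at most $(1+\varepsilon)2^{-b}$. A node of height $b'$ has entry $2^{-b'}$ with the satellites of its centers. Hence every entry other than those of the sibling pairs of height $b-1$ is at most $2^{1-b}$. The gap is at least $\varepsilon2^{1-h}$.

All row sums lie between 0 and $2^{h+1}(p+1)$, and the current number $m$ of items satisfies $m-2\ge N$. By the choice of $N$, we get $0\le w_{kl}-q_{kl}<\varepsilon2^{1-h}$ for all pairs. So a sibling pair of height $b-1$ is selected, which proves the claim.

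After these contractions, the nonzero entries all involve the root of $B$ and equal $2^{-h}$. By (3) and Proposition 2.1,

$$L_{\mathbf W}(T)\ \le\ \sum_{b=1}^h2^{h-b}(1+\varepsilon)2^{-b}+2^{-h}\ \le\ 2^h\Big(\frac{1+\varepsilon}3+4^{-h}\Big).$$

For comparison, join each center to its satellites one after another, and combine the resulting rooted caterpillars with the further items into any UBT. The satellites of a center are then at distances $2,\dots,p+1$ from it. Since $\mathbf W\ge0$, we obtain $\mathrm{MAX}(\mathbf W)\ge2^h(1-2^{-p})$.

Nonnegativity of $\mathbf W$ also gives $\mathrm{UB}\le nC/2$, and so $\mathrm{UB}-\mathrm{OPT}\le\mathrm{MAX}(\mathbf W)$. Therefore

$$\frac{L_{\mathbf D}(T)-\mathrm{OPT}}{\mathrm{UB}-\mathrm{OPT}}\ \ge\ 1-\frac{L_{\mathbf W}(T)}{\mathrm{MAX}(\mathbf W)}\ \ge\ 1-\frac{(1+\varepsilon)/3+4^{-h}}{1-2^{-p}} .$$

The right-hand side exceeds $2/3-\eta$ when $h$ and $p$ are large and $\varepsilon$ is small. The first inequality of the statement follows from $\mathrm{MAX}\le\mathrm{UB}$. $\square$

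## 5 On the differential approximation of the BMEP

The bounds of Section 3 compare NJ with $\mathrm{AVG}$ and with $\mathrm{UB}$. Combining them gives a comparison with the worst tree.

**Proposition 5.1.** *On every dissimilarity matrix on $n\ge3$ taxa, every NJ tree has differential approximation ratio at most $8n/(11n-3)$.*

*Proof.* Let $T$ be an NJ tree, and put

$$c=\frac{4n}{n-1},\qquad G=\mathrm{AVG}-L_{\mathbf D}(T),\qquad G^*=\mathrm{AVG}-\mathrm{OPT},\qquad H=\mathrm{MAX}-\mathrm{AVG}.$$

By (6), $G^*\le cG$. By (11) and (7),

$$G^*\le3G+2(\mathrm{UB}-\mathrm{AVG})\le3G+2cH.$$

Adding these two inequalities with weights $\frac23$ and $\frac13$ gives $G^*-G\le\frac{2c}3(G+H)$. In other words,

$$L_{\mathbf D}(T)-\mathrm{OPT}\le\frac{2c}3\big(\mathrm{MAX}-L_{\mathbf D}(T)\big).$$

The differential ratio is therefore at most $2c/(2c+3)=8n/(11n-3)$. $\square$

Propositions 4.2 and 5.1 place the worst-case differential ratio of NJ between $2/3-o(1)$ and $8/11+o(1)$. We leave open whether the lower value is the right one.

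The losses in Section 4 come from choosing cherries one at a time. The following algorithm chooses the first $\lfloor n/2\rfloor$ cherries jointly and does better.

---

**Algorithm 1: Matched Neighbor Joining**

**Input:** a dissimilarity matrix $\mathbf D$ on $n\ge5$ taxa.
**Output:** a UBT on $\Gamma$.

1. Compute $\mathbf W=-\mathbf D^\circ$.
2. Among the matchings with $\lfloor n/2\rfloor$ pairs, find one, $M$, of maximum weight $w(M)=\sum_{\{k,l\}\in M}w_{kl}$.
3. Contract all the pairs of $M$, and call the resulting matrix $\mathbf W'$.
4. Compute a greedy tree $T'$ for $\mathbf W'$.
5. Expand the contracted pairs into cherries, and return the resulting tree.

---

Weighted matching [12] and NJ [18] each take $\mathcal O(n^3)$ arithmetic operations, and so does the whole algorithm.

**Proposition 5.2.** *On every dissimilarity matrix on $n\ge5$ taxa, Algorithm 1 returns a tree $T$ with*

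$$\mathrm{AVG}-L_{\mathbf D}(T)\ \ge\ \Big(\frac12-\frac1n\Big)(\mathrm{AVG}-\mathrm{OPT}).$$

*In particular, its differential approximation ratio is at most $\frac12+\frac1n$.*

*Proof.* By (2), $L_{\mathbf W}=\mathrm{AVG}-L_{\mathbf D}$. The matrix $\mathbf W'$ has $m=\lceil n/2\rceil\ge3$ items.

We first compute its mean tree length. The entries of $\mathbf W$ sum to zero. If $n$ is odd, the row of the unmatched taxon also sums to zero, both before and after the contractions. For either parity, the entries $w_{kl}$ on unordered pairs that meet two different members of $M$ thus sum to $-w(M)$. Each of them enters $\mathbf W'$ with coefficient $1/4$. Hence $\mathrm{AVG}(\mathbf W')=-w(M)/(4(m-1))$, and (3) and (5) give

$$L_{\mathbf W}(T)\ \ge\ \Big(\frac12-\frac1{4(m-1)}\Big)w(M). \tag{12}$$

Put $G^*=\mathrm{AVG}-\mathrm{OPT}\ge0$. By Proposition 2.2, applied to an optimal tree, some Hamiltonian cycle has $\mathbf W$-weight at least $2G^*$.

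If $n$ is even, this cycle splits into two perfect matchings, so $w(M)\ge G^*$. Then (12) gives

$$L_{\mathbf W}(T)\ge\frac{n-3}{2(n-2)}\,G^*\ge\frac{n-2}{2n}\,G^* .$$

If $n$ is odd, deleting a vertex of the cycle leaves a path with a unique perfect matching. Each edge of the cycle lies in $(n-1)/2$ of these $n$ matchings, so $w(M)\ge\frac{n-1}nG^*$. Then (12) gives

$$L_{\mathbf W}(T)\ge\frac{n-2}{2(n-1)}\cdot\frac{n-1}n\,G^*=\frac{n-2}{2n}\,G^* .$$

Finally, $L_{\mathbf D}(T)-\mathrm{OPT}\le(\frac12+\frac1n)G^*\le(\frac12+\frac1n)(\mathrm{MAX}-\mathrm{OPT})$. $\square$

**Remark 5.3.** These results also give ordinary approximation ratios. Suppose that $\mathrm{MAX}\le\rho\,\mathrm{OPT}$, as holds for the parameter $\rho$ in [3, Proposition 5.1]. For $n\ge5$, Algorithm 1 then improves the guarantee $\rho$ to $1+(\frac12+\frac1n)(\rho-1)$. If all off-diagonal entries lie in $[d^-,d^+]$ with $d^->0$, then $\mathrm{UB}\le nd^+/2$ and $\mathrm{OPT}\ge nd^-/2$. By (11), NJ itself then has ratio at most $(1+2d^+/d^-)/3$.

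**A simple example.** The differential ratio was brought up in [3] in connection with the algorithm of Fiorini and Joret [7]. That algorithm has no differential guarantee below 1, already on four taxa. For $0<\varepsilon<1$, consider the metric

$$\mathbf D=\begin{bmatrix}0&2&2+\varepsilon&2+\varepsilon\\ 2&0&1&2+\varepsilon\\ 2+\varepsilon&1&0&2\\ 2+\varepsilon&2+\varepsilon&2&0\end{bmatrix}.$$

Its unique minimum spanning tree is the path $1,2,3,4$, which their algorithm turns into the UBT $12|34$. Up to a common additive constant, the trees $14|23$, $12|34$ and $13|24$ have lengths $(3+\varepsilon)/4$, $1$ and $(4+2\varepsilon)/4$. The differential ratio of the output is therefore $(1-\varepsilon)/(1+\varepsilon)$, which tends to 1 as $\varepsilon\to0$. Adding a large constant to all off-diagonal entries changes neither the spanning tree nor this ratio. So the same behavior occurs with $d^+/d^-$ arbitrarily close to 1. On this instance NJ returns the optimal tree $14|23$.
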